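# Real Stochastic Differential Equations Can Model SGD up to the Edge of Stability, and No Further

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian-aware SDE of Li, Shen, Zhang and He reproduces constant-stepsize SGD exactly on certain quadratics. It becomes complex-valued once the stepsize $\eta$ exceeds the inverse curvature. We determine how far real autonomous SDEs can go at a *fixed* stepsize. Suppose that $d\ge3$, the sample losses are convex and $\lambda$-smooth, and $\eta\lambda\le2$. Then an SDE with smooth drift approximates SGD to any accuracy, for any number of iterations, from all initial points in any given ball. The gradient noise is arbitrary, and the diffusion coefficient can be prescribed in advance. The conditions of convexity and $\eta\lambda\le2$ are both sharp. If $\eta\lambda>2$, or if any negative curvature is allowed, there is a problem on which every autonomous SDE has weak error at least $1/5$ after one step. This lower bound also holds for Feller processes with jumps.

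## 1 Introduction

Stochastic Gradient Descent (SGD) minimizes $f(x)=\mathbb E F(x;\xi)$ over $\mathbb R^d$ by iterating

$$x_{k+1}=\Phi_{\xi_k}(x_k),\qquad \Phi_\xi(x)=x-\eta\nabla F(x;\xi),\tag{1}$$

with independent samples $\xi_k$ and a constant stepsize $\eta$. Its behavior is often studied through an autonomous SDE

$$dX_t=b(X_t)\,dt+D(X_t)\,dW_t,\tag{2}$$

chosen so that $X_{k\eta}$ and $x_k$ have nearly the same law.

**Existing SDE models and their range.** Most guarantees for (2) concern the limit $\eta\to0$. Li et al. (2024) argue that the important regime is $\eta\asymp1/\lambda$, where $\lambda$ bounds the Hessian, and they design the model HA-SME for it. HA-SME is exact on quadratics with Gaussian noise if the Hessian and the noise covariance commute, or if the covariance is nondegenerate and $\eta$ is small. On general convex problems it has a second-order error bound for small $\eta$.

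Their analysis meets three obstacles:

1. Matching the expansions in $\eta$ becomes overdetermined at third order (their Section 3.3).
2. Degenerate noise can rule out every Ornstein–Uhlenbeck model (Section 6.2).
3. The coefficients contain $\log(I-\eta\nabla^2f)$, so they are complex for $\eta\lambda>1$ (Section 6.3).

Each obstacle concerns a particular family of SDEs, which leaves the following question.

> *At a fixed stepsize, when is there any real SDE that models SGD accurately?*

**Our contributions.** We answer this question, in terms of the range of the Hessian, in every dimension $d\ge3$.

- **No error floor up to the edge of stability.** For convex $\lambda$-smooth losses and $\eta\lambda\le2$, real SDEs approximate the joint law of the iterates arbitrarily well (Theorem 3). The objective need not be quadratic. The noise may be degenerate, skewed or heavy-tailed. Only the drift has to be designed.
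- **A constant lower bound beyond it.** For every $\eta\lambda>2$, a strongly convex problem with additive Gaussian noise forces a one-step error of $1/5$ on every SDE, however its coefficients depend on the problem (Theorem 5).
- **Sharpness of convexity.** At every stepsize, the same lower bound holds for an arbitrarily small nonconvex perturbation of a Huber location problem (Theorem 5).

In dimension one, approximation fails at every stepsize (Proposition 7). We do not know whether Theorem 3 holds in the plane.

### 1.1 Related Work

**Continuous-time approximation of SGD.** Li, Tai and E (2017) introduced SDEs of weak orders one and two. Li and Wang (2022) and Bréhier et al. (2024) proved uniform-in-time versions, and Perko (2025) computed leading error terms. Shardlow (2006) identified obstructions to higher-order stochastic modified equations. The closest work is that of Li et al. (2024), which builds on the complex principal flow of Rosca et al. (2022).

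**Dynamics at the edge of stability.** Gradient descent on neural networks often oscillates at curvature $2/\eta$ (Cohen et al., 2021), and stable period-two orbits occur beyond it (Chen and Bruna, 2023). Central flow (Cohen et al., 2025), rod flow (Regis and Chewi, 2026) and edge flow (Marion, 2026) describe this regime by averaging the iterates or adding state variables. Our lower bound shows that some such change of variables is necessary.

**Embedding Markov kernels.** Kendall's criterion (see Kingman, 1962) implies that a two-state flip is not a transition matrix of a continuous-time chain. Lemma 4 is a robust version of this fact that allows arbitrary behavior away from the two states. Owen et al. (2019) approximate every stochastic matrix using hidden states and time-dependent rates, starting from the visible states. Ekström et al. (2013) realize a given law with a generalized diffusion started at one point. In our setting time is not available as a variable, and every hidden state is itself an admissible initial point.

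We also borrow three familiar devices: embedding automata in three-dimensional dynamics (Moore, 1990), diffusions on graphs as limits (Freidlin and Wentzell, 1993), and Erlang's method of stages.

### 1.2 Paper Structure

Section 2 fixes the setting. Section 3 describes the construction, and Section 4 states the approximation theorem. Section 5 gives the lower bounds, and Section 6 lists open questions. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm and $e_1$ for the first basis vector. For $\rho\ge0$ and $\lambda>0$, the class $\mathcal F(\rho,\lambda)$ consists of the jointly measurable random losses with $F(\cdot;\xi)\in C^2(\mathbb R^d)$ and

$$-\rho I\preceq\nabla^2F(x;\xi)\preceq\lambda I\quad\text{for all }x,\xi.$$

No moment assumption is made. A *sign* is an element of $\{-1,+1\}$.

### 2.2 Approximation at a Fixed Stepsize

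An *SDE model* is a nonexplosive equation (2) on $\mathbb R^d$ with real, locally Lipschitz coefficients. The coefficients may depend on $\eta$ and on the law of $F$ in any way. They may not depend on time or on the initial point.

**Definition.** SGD is *approximable* if, for all $R,n,\varepsilon>0$, some SDE model satisfies

$$\big|\mathbb E[u(x_k)\mid x_0=x]-\mathbb E[u(X_{k\eta})\mid X_0=x]\big|\le\varepsilon$$

for all $|x|\le R$, all $k\le n$, and all $1$-Lipschitz $u$ with $|u|\le1$.

### 2.3 Elliptic SDEs

Call $D$ *admissible* if it is Lipschitz and $A=DD^\top$ satisfies $\alpha_0I\preceq A\preceq\alpha_1I$ for constants $0<\alpha_0\le\alpha_1$. We use two standard facts about admissible $D$.

- If $b$ is linear plus a bounded Borel function, then (2) has a weak solution that is unique in law and strong Markov (Stroock and Varadhan, 1979, with Girsanov's theorem).
- *Krylov's estimate* (Krylov, 1980, Section 2.2). If $\tau_B$ is the exit time from a ball $B$, then $\mathbb E\int_0^{\tau_B}|g(X_t)|\,dt\le C\|g\|_{L^d(B)}$ for Borel $g$. The constant depends only on $d,B,\alpha_0,\alpha_1$ and $\sup_B|b|$.

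## 3 A Shift-Register SDE

One could hide a clock in the fine structure of the drift and perform one SGD step per revolution. This fails for initial points that represent the middle of a step, because one time unit later they have completed parts of two different steps.

We instead interleave $M$ runs of SGD, offset in time by $\eta/M$, so that every instant is the start of a step for one run. Neighboring runs use almost the same noise, which keeps them close to each other. The position then moves in small increments that a continuous path can follow.

### 3.1 From SGD to a Finite Automaton

An *automaton* in a closed ball $K$ consists of a finite set $V$, two successor maps $\varphi_\pm:V\to V$, and a position map $\pi:V\to K$. It is *$\delta$-fine* if every point of $K$ is within $\delta$ of $\pi(V)$, and $|\pi(\varphi_\pm v)-\pi(v)|\le\delta$ for all $v$.

**Lemma 1.** *Let $K$ be a closed ball centered at $0$, let $\Psi$ be a random $1$-Lipschitz map $K\to K$, and let $\varepsilon,\delta\in(0,1)$. There are an integer $M$, a $\delta$-fine automaton in $K$, and maps $G_c:K\to K$ indexed by $c\in\{\pm1\}^M$, with the following properties.*

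1. *For every state $v$ and every $c$, we have $\pi(\varphi_{c_M}\cdots\varphi_{c_1}v)=G_c(\pi(v))$.*
2. *A uniformly random $c$ can be coupled with $\Psi$ so that $\mathbb P(\sup_K|G_c-\Psi|>\varepsilon)\le\varepsilon$.*

The first property says that, from every state, the position $M$ steps later depends only on the current position and on fresh signs.

### 3.2 From the Automaton to an SDE

**Lemma 2.** *Let $d\ge3$, let $D$ be admissible, and fix a $\delta$-fine automaton in $K$. For all $h,\varepsilon>0$ and $m\in\mathbb N$, there is a drift $b\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ with the following property. For every $x\in K$, the solution of (2) from $x$ can be coupled with a random state $Z_0$ and independent uniform signs $c_1,\dots,c_m$ so that, with $Z_j=\varphi_{c_j}Z_{j-1}$,*

$$\mathbb P\Big(\max_{0\le j\le m}|X_{jh}-\pi(Z_j)|>500\,\delta\Big)\le\varepsilon .$$

Each state is represented by a short segment, called a room, along which the process diffuses freely. The time spent in rooms serves as the clock, and the end through which the process leaves supplies a sign. A strong drift then carries the process along a wire to the next room. The condition $d\ge3$ is used only to draw the wires without crossings.

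## 4 Approximation of SGD up to the Edge of Stability

**Theorem 3.** *Let $d\ge3$, $F\in\mathcal F(0,\lambda)$ and $\eta\lambda\le2$. Let $D$ be any admissible diffusion coefficient. For all $R,\varepsilon>0$ and $n\in\mathbb N$, there is $b\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ such that, for every $|x|\le R$, SGD and the solution of (2), both started at $x$, can be coupled with*

$$\mathbb P\Big(\max_{0\le k\le n}|X_{k\eta}-x_k|>\varepsilon\Big)\le\varepsilon .$$

*In particular, SGD is approximable.*

**Remark (Comparison with HA-SME).** The theorem covers $1<\eta\lambda\le2$, where HA-SME is no longer real and a gradient step can reverse orientation. It covers all convex quadratics in this stepsize range with any noise covariance, including singular ones that do not commute with the Hessian. One may take $D=\sqrt\eta\,I$, or keep the diffusion coefficient of HA-SME whenever it is admissible. Since $\varepsilon$ is arbitrary at each $\eta$, the second-order error bound for convex problems is not a limit on SDE models as such, for bounded sets of initial points.

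**Remark (Scope).** This is an existence result. The drift is large, varies on very small scales, and depends on $R,n,\varepsilon$. It is not a power series in $\eta$, so there is no conflict with the obstruction of Li et al. (2024, Section 3.3). Nothing is claimed about closeness to SGD between grid times. The construction is therefore not a practical substitute for HA-SME. It shows that an impossibility result in this range must restrict the coefficients or ask for more than weak accuracy at grid times.

## 5 Hardness of Approximating SGD Outside the Stable Range

The lower bounds apply to more than SDEs. A *Markov model* is a time-homogeneous Markov process on $\mathbb R^d$ such that, for every compact $E$ and every $\gamma>0$,

$$\lim_{t\downarrow0}\ \sup_{x\in E}\mathbb P_x(|X_t-x|>\gamma)=0.\tag{3}$$

No rate is required in (3). Every SDE model is a Markov model, and so is every Feller process.

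**Lemma 4.** *Let $O_1,\dots,O_m$ be disjoint open sets with $m\ge2$, indexed modulo $m$. Let $E_i\subset O_i$ be nonempty and compact. Every Markov model satisfies*

$$\min_i\ \inf_{x\in O_i}\mathbb P_x(X_\eta\in E_{i+1})\le\tfrac34 .$$

An attracting cycle forces each passage between the sets to be repeated one period later, starting from deeper inside them. Each repetition therefore crosses the gap in less time than the previous one, by a fixed amount. This cannot continue forever.

**Theorem 5.** *Let $d\ge1$, and suppose that $\eta\lambda>2$ or $\rho>0$. There are $F\in\mathcal F(\rho,\lambda)$, a ball $B$, and $u_1,u_2\in C_c^\infty(\mathbb R^d;[0,1])$ such that every Markov model satisfies*

$$\max_{i=1,2}\ \sup_{x\in B}\big|\mathbb E[u_i(x_1)\mid x_0=x]-\mathbb E_xu_i(X_\eta)\big|\ge\tfrac15 .$$

*If $\eta\lambda>2$, the losses can be taken strongly convex with additive Gaussian gradient noise.*

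The instances and test functions depend on $\eta$. Theorem 5 is thus consistent with the known bounds for a fixed problem as $\eta\to0$. Combining it with Theorem 3 gives the characterization.

**Corollary 6.** *Let $d\ge3$. SGD with stepsize $\eta$ is approximable for every $F\in\mathcal F(\rho,\lambda)$ if and only if $\rho=0$ and $\eta\lambda\le2$.*

Some restriction on the dimension is necessary. The next statement follows from the path-switching argument of Karlin and McGregor (1959).

**Proposition 7.** *Let $d=1$ and $F(x;\xi)=\xi x$, where $\xi$ is a uniform sign. SGD is not approximable for any $\eta>0$.*

## 6 Conclusion and Future Work

In dimension at least three, real autonomous SDEs can model SGD throughout the Hessian range $0\preceq\eta\nabla^2F\preceq2I$, and neither end of this range can be extended. The threshold $\eta\lambda=1$ at which HA-SME becomes complex belongs to that particular model. The threshold $\eta\lambda=2$ applies to all Markov models on the parameter space.

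Two questions remain open. The first is whether Theorem 3 holds for $d=2$, where wires cannot in general avoid each other. The second is how large the drift and its derivatives must be to reach a given accuracy.

## Appendix A Construction of the SDE

### A.1 Proof of Lemma 1

**A one-parameter family of contractions.** The $1$-Lipschitz maps $K\to K$ form a compact set in the supremum norm. Partition it into finitely many Borel pieces of diameter at most $\varepsilon/3$. For each piece to which $\Psi$ belongs with probability $p_i>0$, choose a representative $\psi_i$. Fix $\theta\in(0,1)$ with $(1-\theta)\operatorname{diam}K\le\varepsilon/3$.

Choose disjoint compact intervals $J_i\subset\mathbb R$ with standard Gaussian measures $(1-\varepsilon/2)p_i$. Put $H_s=\theta\psi_i$ for $s\in J_i$. Extend $s\mapsto H_s$ linearly between the intervals and by constants beyond them. Every $H_s$ is a $\theta$-Lipschitz map $K\to K$, and $\sup_K|H_s-H_{s'}|\le\Lambda|s-s'|$ for some finite $\Lambda$.

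Choose $\gamma\le\varepsilon/3$ small and $M$ large so that

$$2\gamma+\frac{2\Lambda}{\sqrt M}+\frac{\operatorname{diam}K}{M}\le(1-\theta)\delta.\tag{4}$$

Put $S(c)=M^{-1/2}\sum_{l=1}^Mc_l$. By the central limit theorem, we may also require $\mathbb P(S(c)\in J_i)\ge(1-\varepsilon)p_i$ for all $i$.

Let $K_\gamma\subset K$ be a finite $\gamma$-dense set, and let $[\cdot]$ round to a nearest point of $K_\gamma$. Define $G_c=[H_{S(c)}(\cdot)]$. We can couple $c$ and $\Psi$ so that, with probability at least $1-\varepsilon$, there is an $i$ with $S(c)\in J_i$ and $\Psi$ in the $i$-th piece. On this event $\sup_K|G_c-\Psi|\le\varepsilon$, which is property 2.

**The register.** Take $y\in K_\gamma$ and a sequence of signs $(c_j)_{j\ge1}$. For $j\le0$, set $y_j=y$ and $c_j=1$. For $j\ge0$, let $\beta_j=\min(j/M,1)$, $S_j=S(c_{j-M+1},\dots,c_j)$, and

$$y_j=\big[(1-\beta_j)\,y_{j-M}+\beta_jH_{S_j}(y_{j-M})\big].$$

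At $j=0$ this agrees with $y_0=y$. Define the state

$$v_j=(\beta_j;\ y_{j-M+1},\dots,y_j;\ c_{j-M+1},\dots,c_j),\qquad\pi(v_j)=y_j .$$

Let $V$ be the finite set of all states that arise for some $y$, some signs and some $j\ge0$. The state $v_{j+1}$ is a function of $v_j$ and $c_{j+1}$, which defines $\varphi_\pm$. Since $\beta_{j+M}=1$, we have $y_{j+M}=G_{(c_{j+1},\dots,c_{j+M})}(y_j)$. This is property 1.

It remains to check that the automaton is $\delta$-fine. We have $\pi(V)=K_\gamma$ and $\gamma\le\delta$. Also $|S_j-S_{j-1}|\le2/\sqrt M$. For $1\le j\le M$, we have $y_{j-M}=y_{j-M-1}=y$, so $|y_j-y_{j-1}|$ is at most the left side of (4). For $j>M$, induction and (4) give

$$|y_j-y_{j-1}|\le2\gamma+\frac{2\Lambda}{\sqrt M}+\theta\,|y_{j-M}-y_{j-M-1}|\le\delta .\qquad\blacksquare$$

### A.2 The Drift in Lemma 2

We choose a large integer $L\ge2$, then the geometry, then a small mesh $a$, and finally a large strength $N$. Below, $o(1)$ and "with high probability" refer to the limit $N\to\infty$ followed by $a\to0$, uniformly in the starting point. Constants in $O(\sqrt a)$ do not depend on $a$ or $N$.

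**Stages.** Replace $V$ by $V\times\{0,\dots,L-1\}$. Both successors of $(v,l)$ are $(v,l+1)$ when $l<L-1$. The successors of $(v,L-1)$ are $(\varphi_\pm v,0)$. The position of $(v,l)$ is $\pi(v)$. The new automaton is $\delta$-fine, and we keep the notation $v,\varphi_\pm,\pi$ for it.

**Rooms.** Choose points $p_v$ within $\delta$ of $\pi(v)$, lying on distinct lines parallel to $e_1$. Put

$$r_v=\sqrt{hA_{11}(p_v)/L},$$

and take $L$ large enough that $3r_v\le\delta$. Write $x-p_v=(\zeta,y)\in\mathbb R\times\mathbb R^{d-1}$. The *axis* of $v$ is $\{y=0,\ |\zeta|\le3r_v\}$, and its *room* is the part with $|\zeta|\le r_v$.

**Wires.** For each $v$ and each sign $c$, put $w=\varphi_cv$ and draw a polygonal wire with vertices

$$p_v,\quad p_v+2cr_ve_1,\quad p_v+3cr_ve_1,\quad q,\quad q',\quad p_w .$$

We require $|q-p_v|\le\delta$, $|q'-p_w|\le\delta$ and $q'-p_w\perp e_1$. We also require the arc formed by the last three pieces to avoid all axes and all other wires, except at its two ends.

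This can be done one wire at a time. Since $d\ge3$, infinitely many directions are perpendicular to $e_1$. Choose one not yet used at $p_w$, and take $q'$ sufficiently close to $p_w$ in that direction. The unsuitable choices of $q$ then lie in finitely many planes, which have measure zero.

Every piece of a wire has length at most $8\delta$. Call the last four pieces its *tail*. Let $\Gamma_w$ be the union of $\{p_w\}$ and the tails that end at $p_w$. The sets $\Gamma_w$ are compact and disjoint, and $\Gamma_w$ meets the union of the rooms only at $p_w$.

**Potential and drift.** Cut every piece into $\nu$ equal parts, and set $a=8\delta/\nu$. On each wire, label the division points $z_0,\dots,z_{5\nu}$ backwards from its end $z_0=p_w$. Give the *waypoint* $z_i$ the cost $2a^2i$. Add every $p_v$ as a waypoint of cost zero. All costs are at most $10\nu a^2=80\delta a$. Define

$$U(x)=\min_z\{\operatorname{cost}(z)+|x-z|^2\},$$

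and let $z(x)$ be a Borel choice of a minimizing waypoint. Put

$$C_v=\{|\zeta|\le r_v,\ |y|\le a/2\},\qquad T_v=\{|\zeta|\le2r_v,\ |y|\le a\},\qquad C=\bigcup_vC_v .$$

The preliminary drift is $b(x)=N(z(x)-x)$, except that its first coordinate is set to zero on $C$. For small $a$, it has three properties.

**(G1)** *Outside $C$, we have $|z(x)-x|\ge a/2$.*

This is immediate if $z(x)$ has cost zero. If $z(x)=z_i$ with $i\ge1$, comparison with $z_{i-1}$ gives

$$(z_i-x)\cdot(z_{i-1}-z_i)\ge a^2/2.\tag{5}$$

The claim follows from $|z_{i-1}-z_i|\le a$.

**(G2)** *On $T_v$, we have $|b|\le N\cdot O(\sqrt a)$, and the $y$-component of $b$ is $-Ny$. If also $|\zeta|>r_v$, then $\operatorname{sign}(\zeta)\,b_1\ge Na/2$.*

On $T_v$ we have $U=O(a)$, so $|z(x)-x|=O(\sqrt a)$. Hence $z(x)$ lies on the axis of $v$ or on the last piece of a wire ending at $p_v$. On such a last piece, a waypoint other than $p_v$ has value at least $2a^2+\zeta^2>|x-p_v|^2$, so it is not a minimizer. Thus $z(x)$ is on the axis. When $|\zeta|>r_v$, the wire through $z(x)$ runs outward along the axis, and (5) gives the last assertion.

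**(G3)** *Let $x\in T_v$ have $\zeta=2cr_v$, and put $w=\varphi_cv$. A continuous path from $x$ along which $U\le U(x)+a^2/2$ can meet $C$ only in $C_w$, within $O(\sqrt a)$ of $p_w$.*

The waypoint $z_{4\nu}$ of the wire gives $U(x)\le(8\nu+1)a^2$. Along the path, therefore, $U<2a^2(4\nu+1)$, and every minimizing waypoint belongs to some $\Gamma_{w'}$. The path stays in the $O(\sqrt a)$-neighborhoods of these sets. The neighborhoods are disjoint, so the path stays in that of $\Gamma_w$. The only pieces of $\Gamma_w$ that touch a room are perpendicular to it at $p_w$, which proves (G3).

### A.3 Helper Lemmas

**Lemma 8 (Flights).** *Suppose $U(X_0)\le4\delta^2$, and let $\tau$ be the hitting time of $C$. With high probability, $\tau\le N^{-1/2}$ and, for all $t\le\tau$,*

$$U(X_t)\le U(X_0)+a^2/2,\qquad|X_t-X_0|\le200\,\delta .$$

The hypothesis holds at every point of $K$. For small $a$, it also holds at the points $x$ in (G3).

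*Proof.* The function $U(x)-|x|^2$ is concave and piecewise affine. So the mollifications of $U$ have Hessian at most $2I$, and their gradients converge to $2(x-z(x))$ almost everywhere and locally boundedly. By Krylov's estimate, $X$ spends no time in Lebesgue null sets. We may therefore apply Itô's formula to the mollifications and pass to the limit. Define

$$I_t=N\int_0^t|X_s-z(X_s)|^2ds,\qquad\mathcal M_t=2\int_0^t(X_s-z(X_s))^\top D(X_s)\,dW_s .$$

The Itô correction is at most $d\alpha_1$. By (G1), this is at most $N|X-z(X)|^2$ before time $\tau$, once $N\ge4d\alpha_1/a^2$. Hence

$$U(X_t)-U(X_s)\le(\mathcal M_t-\mathcal M_s)-(I_t-I_s),\qquad s\le t\le\tau.\tag{6}$$

Since $U\ge0$, localization gives $\mathbb EI_\tau\le4\delta^2$. It follows that $\mathbb E\tau\le16\delta^2/(Na^2)$ and $\mathbb E\langle\mathcal M\rangle_\tau\le16\alpha_1\delta^2/N$. By the inequalities of Markov and Doob, with high probability,

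$$\tau\le N^{-1/2},\qquad\sup_{t\le\tau}|\mathcal M_t|\le a^2/2,\qquad\sup_{t\le\tau}\Big|\int_0^tD\,dW\Big|\le\delta .$$

On this event, (6) gives the bound on $U$.

To bound the distance traveled, put $J_t=I_\tau-I_t$. By (6),

$$J_t\le U(X_t)+a^2\le|X_t-z(X_t)|^2+j_0,\qquad j_0=88\delta a .$$

Thus $|X_t-z(X_t)|$ is at least $a/2$, and it is at least $\sqrt{J_t-j_0}$ when $J_t>j_0$. Since $J_0\le4\delta^2+a^2\le5\delta^2$,

$$\int_0^\tau|b(X_t)|\,dt=\int_0^\tau\frac{-dJ_t}{|X_t-z(X_t)|}\le\frac{2j_0}{a}+2\sqrt{J_0}\le181\,\delta .$$

Adding the noise term completes the proof. $\blacksquare$

**Lemma 9 (Rooms).** *Start at $(\zeta_0,y_0)\in C_v$, and let $\sigma$ be the hitting time of $\partial T_v$. Put*

$$c=\operatorname{sign}\zeta_\sigma,\qquad\Theta=r_v^{-2}\int_0^\sigma A_{11}(X_t)\,dt .$$

*With high probability, $|\zeta_\sigma|=2r_v$. In the Lévy–Prokhorov metric, the law of $(c,\Theta)$ is within $o(1)$ of the law of the exit side and exit time from $(-1,1)$ of a standard Brownian motion started at $\zeta_0/r_v$.*

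*Proof.* Write $r=r_v$. By compactness, it suffices to treat sequences along which $\zeta_0$ converges. The noise $\int D\,dW$ is tight on bounded time intervals, because $D$ is bounded. Its first coordinate is $\widetilde W(\int_0^tA_{11})$ for a standard Brownian motion $\widetilde W$. We work on a fixed interval $[0,S]$ and let $S\to\infty$ at the end. This is enough because $A_{11}\ge\alpha_0$ and the exit time of $\widetilde W$ is finite.

*Transverse motion.* Let $Y$ be the $y$-component of the noise. By (G2) and integration by parts, for $t\le\sigma$,

$$y_t=e^{-Nt}y_0+e^{-Nt}Y_t+N\int_0^te^{-N(t-s)}(Y_t-Y_s)\,ds .$$

By tightness, the last two terms tend to zero uniformly, in probability, as $N\to\infty$. So with high probability $|y_t|<a$ throughout, and $|y_t|\le a/2$ for $t\ge1/N$.

*Free diffusion.* During $[0,1/N]$, the drift changes $\zeta$ by $O(\sqrt a)$. It then has no axial component until the first time $\sigma_1\ge1/N$ at which $|\zeta|\ge r$. Hence

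$$\zeta_t=\zeta_0+\widetilde W\Big(\int_0^tA_{11}\Big)+O(\sqrt a),\qquad t\le\sigma_1 .$$

Brownian motion crosses a level immediately after reaching it. Therefore $\int_0^{\sigma_1}A_{11}$ differs from the exit time of $\zeta_0+\widetilde W$ from $(-r,r)$ by $o(1)$ in probability. The two exit sides agree with high probability.

*Departure.* Suppose $\zeta_{\sigma_1}\ge r$; the other case is symmetric. While $\zeta\ge-r$, the axial drift is nonnegative. Fix $\gamma>0$. There is $\omega\in(0,r/2)$, independent of $a$ and $N$, such that with probability at least $1-\gamma$ the axial noise after $\sigma_1$ gains $2\omega$ within time $\gamma$ and before losing $r$. On this event $\zeta$ reaches $r+2\omega$ within that time.

From there the drift is at least $Na/2$ as long as $\zeta>r$. It carries $\zeta$ to $2r$ within a further time $4r/(Na)$, unless the noise changes by $\omega$ during that time. The probability of such a change tends to zero. As $\gamma$ is arbitrary, $\sigma-\sigma_1\to0$ in probability and the side is preserved. Brownian scaling finishes the proof. $\blacksquare$

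### A.4 Proof of Lemma 2

**The sequence of rooms.** Start at $x\in K$, and alternate flights to $C$ with room visits that end on $\partial T_v$. Let $v_0,v_1,\dots$ be the rooms visited, and let $(c_i',\Theta_i)$ be the variables of Lemma 9 for the $i$-th visit. Let $t_i$ be the entry time into the $i$-th room for $i\ge1$, and put $t_0=0$. Consider the visits with $i\le n'=(m+2)L$.

By the strong Markov property, Lemmas 8 and 9, and (G3), the following hold with high probability:

- $v_{i+1}=\varphi_{c_i'}v_i$ for every $i<n'$;
- every room from $v_1$ on is entered with $\zeta=O(\sqrt a)$;
- the total flight time is $o(1)$;
- $|X_t-\pi(v_i)|\le402\,\delta$ for $t_i\le t\le t_{i+1}$.

The last bound allows for the two flights in the interval $[t_0,t_1]$.

Apply Lemma 9 conditionally at each entry time. It shows that the pairs $(c_i',\Theta_i)_{1\le i\le n'}$ converge in law to independent copies of the exit side and exit time from $(-1,1)$ of Brownian motion started at $0$. In the limit they are also independent of $v_1$. This exit time has mean $1$ and finite variance. Every limit law of $\Theta_0$ has mean at most $1$.

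**Timing.** Since $A$ is Lipschitz, $A_{11}=A_{11}(p_v)(1+O(r_v))$ on $T_v$. The definition of $r_v$ gives

$$t_i=\frac hL\sum_{l<i}\Theta_l\,\big(1+O(L^{-1/2})\big)+o(1),$$

where the implied constant depends only on $D$ and $h$. By Kolmogorov's maximal inequality, we can choose $L$, independently of the geometry, so that

$$\mathbb P\Big(\max_{i\le n'}|t_i-ih/L|>h\Big)\le\varepsilon/4+o(1).$$

Outside this event, for each $j\le m$, the time $jh$ lies in an interval $[t_i,t_{i+1})$ with $|i-(jL+1)|\le L+2$.

Let $Z_j$ be the state of the original automaton underlying $v_{jL+1}$. The stage counter wraps around at most twice in $L+2$ steps. Therefore $|X_{jh}-\pi(Z_j)|\le404\,\delta$.

Moreover, $Z_j=\varphi_{c_j}Z_{j-1}$, where $c_j$ is the sign $c_i'$ used at the unique wraparound with $(j-1)L<i\le jL$. These indices are determined by $v_1$. So the law of $(c_1,\dots,c_m)$ converges to the uniform law. A maximal coupling makes the signs exactly uniform, at a cost of $o(1)$ in probability. Fix $a$ and $N$ so that the total failure probability is at most $\varepsilon/2$ for all $x\in K$.

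**Smoothing.** Let $B$ be the ball $K$ enlarged by $500\delta$. On the successful event, the path stays in $B$ until time $mh$. Choose uniformly bounded drifts $b^{(l)}\in C_c^\infty$ that converge to $b$ in $L^{2d}(B)$.

Stop the solutions with drifts $b$ and $b^{(l)}$ at $mh\wedge\tau_B$. By Girsanov's theorem and Krylov's estimate, the relative entropy between their laws is at most

$$\frac1{2\alpha_0}\,\mathbb E\int_0^{mh\wedge\tau_B}|b^{(l)}-b|^2(X_t)\,dt\le C\,\|b^{(l)}-b\|_{L^{2d}(B)}^2,$$

uniformly in $x\in K$. By Pinsker's inequality, for large $l$ the two stopped solutions can be coupled to agree with probability at least $1-\varepsilon/2$. The drift $b^{(l)}$ proves the lemma. $\blacksquare$

## Appendix B Proof of Theorem 3

Assume $\varepsilon<1$. Since $0\preceq\eta\nabla^2F\preceq2I$, every $\Phi_\xi$ is $1$-Lipschitz. In particular,

$$|\Phi_\xi(x)|\le|x|+\eta|\nabla F(0;\xi)|.$$

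Choose a ball $K$ centered at $0$ whose radius exceeds $R+\eta\sum_{k<n}|\nabla F(0;\xi_k)|$ with probability at least $1-\varepsilon/3$. On this event, the first $n$ iterates from any $|x|\le R$ stay in $K$. They then coincide with the iterates of the $1$-Lipschitz maps $\Psi_{\xi_k}=\operatorname{Proj}_K\circ\Phi_{\xi_k}$.

Apply Lemma 1 to $\Psi_\xi$ with accuracy $\varepsilon/(3n)$ and $\delta=\varepsilon/1500$. Apply Lemma 2 to the resulting automaton with $h=\eta/M$, $m=nM$ and failure probability $\varepsilon/3$.

Split the signs into $n$ blocks of length $M$. Couple each block independently with the corresponding sample $\xi_k$, using property 2 of Lemma 1. The samples then have the correct joint law. With probability at least $1-\varepsilon$, all the events above hold.

In that case, put $\Delta_k=|\pi(Z_{kM})-x_k|$. Lemma 2 gives $\Delta_0\le500\delta$. Property 1 and the $1$-Lipschitz property give $\Delta_{k+1}\le\Delta_k+\varepsilon/(3n)$. Hence, for all $k\le n$,

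$$|X_{k\eta}-x_k|\le500\delta+\Delta_k\le1000\delta+\varepsilon/3=\varepsilon .$$

The weak error for a $1$-Lipschitz $u$ with $|u|\le1$ is consequently at most $3\varepsilon$. $\blacksquare$

## Appendix C Proofs of the Lower Bounds

### C.1 Proof of Lemma 4

Suppose instead that, for some $\varepsilon<1/4$,

$$\mathbb P_x(X_\eta\in E_{i+1})\ge1-\varepsilon\quad\text{for all }i\text{ and all }x\in O_i.\tag{7}$$

Put $q=1-\varepsilon/(1-2\varepsilon)$, so that $q>1/2$. By (3), there is an integer $n$ such that $\tau=\eta/n$ satisfies

$$\mathbb P_x(X_\tau\notin O_i)<q-\tfrac12\quad\text{for all }i\text{ and all }x\in E_i.\tag{8}$$

Call $t\in[0,\eta]$ a *crossing time* if $\mathbb P_x(X_t\in O_{i+1})\ge1/2$ for some $i$ and some $x\in O_i$. By (7), $\eta$ is a crossing time. Since the sets are disjoint, $0$ is not. We show that if $t\ge\tau$ is a crossing time, then so is $t-\tau$. Applying this $n$ times gives a contradiction.

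Take $i$ and $x$ as in the definition, and put

$$H=\{X_t\in O_{i+1}\},\qquad G=\{X_\eta\in E_{i+1}\},\qquad p=\mathbb P_x(H)\ge\tfrac12 .$$

By (7), $\mathbb P_x(H\cap G)\ge p-\varepsilon$. By (7) and the Markov property at time $t$,

$$\mathbb P_x\big(H,\ X_{t+\eta}\notin E_{i+2}\big)\le\varepsilon p .$$

Since $t\le\eta$, the event $H\cap G$ is determined by time $\eta$. The Markov property at time $\eta$ therefore gives

$$\mathbb E_x\big[\mathbf 1_{H\cap G}\,\mathbb P_{X_\eta}(X_t\notin E_{i+2})\big]\le\varepsilon p .$$

So some $x'\in E_{i+1}$ satisfies

$$\mathbb P_{x'}(X_t\notin E_{i+2})\le\frac{\varepsilon p}{p-\varepsilon}\le\frac{\varepsilon}{1-2\varepsilon}=1-q .$$

Together with (8), this gives $\mathbb P_{x'}(X_\tau\in O_{i+1},\ X_t\in E_{i+2})>1/2$. By the Markov property at time $\tau$, some $x''\in O_{i+1}$ has $\mathbb P_{x''}(X_{t-\tau}\in E_{i+2})\ge1/2$. Thus $t-\tau$ is a crossing time. $\blacksquare$

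### C.2 Proof of Theorem 5

It suffices to find disjoint bounded open sets $O_1,O_2$ and compact sets $E_i'\subset O_i$ such that, with indices modulo $2$,

$$\mathbb P(\Phi_\xi(x)\in E_{i+1}')\ge\tfrac{24}{25}\quad\text{for all }x\in O_i.\tag{9}$$

Indeed, choose smooth $u_i$ with values in $[0,1]$, equal to $1$ on $E_i'$, and with compact support $E_i\subset O_i$. Lemma 4 and (9) give an error of at least $24/25-3/4>1/5$ on any ball containing $O_1\cup O_2$.

In the two examples below, $x^{(1)}$ denotes the first coordinate of $x$.

**When $\eta\lambda>2$.** Choose $w\in(0,1)$ with $(1-w)(\eta\lambda-1)>1$. There is a smooth odd function $\chi$ with $0\le\chi'\le\eta\lambda-1$ and $\chi=1$ on $[1-w,\infty)$. Define

$$F(x;\xi)=\frac1\eta\Big(\frac{|x|^2}2+\int_0^{x^{(1)}}\chi(s)\,ds\Big)+\xi\cdot x .$$

Here $\xi$ is a centered isotropic Gaussian vector, with variance small enough that $\mathbb P(\eta|\xi|\le w/4)\ge24/25$. The Hessian lies between $I/\eta$ and $\lambda I$, and

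$$\Phi_\xi(x)=-\chi(x^{(1)})\,e_1-\eta\xi .$$

Let $O_1,O_2$ be the open balls of radius $w$ about $e_1$ and $-e_1$. Let $E_1',E_2'$ be the concentric closed balls of radius $w/4$. Then (9) holds.

**When $\rho>0$.** Let $w=4/\lambda$. Choose a smooth even convex function $\ell$ with $\ell''\le\lambda/2$ and $\ell'(s)=\operatorname{sign}s$ for $|s|\ge w$. This is a smoothed Huber loss. Let $\xi$ be uniform on the 25 points $2wi$ with $|i|\le12$. For any $0<\kappa\le\min(\rho,\lambda/2,1/\eta)$, define

$$F(x;\xi)=\ell(x^{(1)}-\xi)+\kappa g(x),\qquad g(x)=-\Big(\frac\eta{2\pi}\Big)^2\cos\frac{2\pi x^{(1)}}\eta+\frac12\sum_{i\ge2}(x^{(i)})^2 .$$

Since $-I\preceq\nabla^2g\preceq I$, we have $F\in\mathcal F(\rho,\lambda)$.

Choose an integer $J$ with $J\eta\ge25w+\eta$. For $|j|\le J$, let $B_j$ be the open ball of radius $\eta/8$ about $j\eta e_1$. Let $B_j'$ be the concentric closed ball of radius $(1-\eta\kappa/2)\eta/8$. On $B_j$ we have $\frac12I\preceq\nabla^2g\preceq I$, and $\nabla g$ vanishes at the center. Hence $x\mapsto x-\eta\kappa\nabla g(x)$ maps $B_j$ into $B_j'$.

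For any $x\in B_j$, at least 24 of the 25 values of $\xi$ satisfy $|x^{(1)}-\xi|\ge w$. For these values, the term $\ell$ adds a translation by exactly $\pm\eta e_1$. When $j=\pm J$, this translation points toward the origin. So $\Phi_\xi(x)$ lies in $B_{j-1}'$ or $B_{j+1}'$, with index still in $[-J,J]$.

Let $O_1$ and $O_2$ be the unions of the $B_j$ over odd and even $j$, respectively. Let $E_1'$ and $E_2'$ be the corresponding unions of the $B_j'$. Then (9) holds. $\blacksquare$

### C.3 Proof of Proposition 7

Choose smooth functions $u_1,u_2$ with values in $[0,1]$. Let $u_1(\eta)=1$ and $u_2(-\eta/2)=1$, and let each be supported within $\eta/4$ of that point.

Let $X$ and $X'$ be independent solutions of an SDE model, started at $0$ and $\eta/2$. Follow $X$ until the two paths meet, and follow $X'$ afterwards. By the strong Markov property, the resulting process has the law of $X$. If $u_1(X_\eta)u_2(X_\eta')>0$, the paths have reversed their order, so they have met. Therefore

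$$\mathbb E_0u_2(X_\eta)\ge\mathbb E_0u_1(X_\eta)\cdot\mathbb E_{\eta/2}u_2(X_\eta).$$

For one step of SGD, these three expectations are $0$, $1/2$ and $1/2$. If all three errors were at most $1/8$, we would obtain $1/8\ge(3/8)^2$, which is false. $\blacksquare$
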